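\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\dvg{{\rm div}\,}
\def\Uad{\mathsf{U}_{\rm ad}}
\def\err{{\rm err}}
\def\T{{\mathcal T}}
\def\Jup{\overline{J}}
\def\Jlow{\underline{J}}
\def\Eup{\overline{E}}

\title{An order barrier for cost functional estimates in elliptic optimal
control with a pointwise norm constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mali proposed the gap between the cost of an admissible control and the optimal
cost as a squared error quantity and gave guaranteed bounds for it. We study how
fast this quantity can decrease for piecewise polynomial controls of degree $p$
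with $m$ components in $d$ variables under the constraint $|v(x)|\le\psi(x)$. Let
$\theta=(m/(2^d+m-1))^{1/d}$. If the optimal control is smooth and generic near
one point where the constraint is strongly active, then no meshes with convex
cells give an order above $\theta(p+d+2)$. Under a mild nondegeneracy condition,
the barrier also holds for Mali's upper bound with arbitrary admissible controls,
if the load and the divergence of the flux are piecewise of degree $p$. For
generic smooth optimal controls with an everywhere active constraint,
discontinuous elements on uniform meshes attain the order $(\theta-o(1))p$. For
shape regular meshes the sharp generic barrier is identified for every $p$, by an
explicit formula if $d\le2$.
\end{abstract}

\section{Introduction}

This paper establishes a limit for the accuracy of the estimates in \cite{Mali}
and shows in what sense the limit is reached (cf.\ Theorems \ref{th:lower} and
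\ref{th:main}). In \cite{Mali}, the functional estimates of \cite{GHR,Repin} are
extended to general convex constraints, and the error of a control $v$ is measured
by $\err^2(v)=J(v)-J(u)$, where $J$ is the cost and $u$ the optimal control. Better
approximation methods and adaptive subspaces are left there for further study.
Here, the pointwise Euclidean norm constraint (see \cite{KL}) is considered.
Approximations on meshes with $N$ cells are said to have order $s$ if
$\err=O(N^{-s/d})$. Admissible piecewise polynomials of degree $p$ approximate a
smooth $u$ with order $p+1$ in $L^2$. For generic smooth $u$ with an everywhere
strongly active constraint, the best order of $\err$ over all meshes with convex
cells turns out to be
\begin{equation}\label{eq:theta}
(\theta+o(1))\,p\quad(p\to\infty),\qquad
\theta:=\Big(\frac{m}{2^d+m-1}\Big)^{1/d}.
\end{equation}
For example, $\theta\approx0.63$ if $d=m=2$ and $\theta\approx0.67$ if $d=m=3$. The
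barrier arises in the interior of the active set, so it is unrelated to the loss
of regularity at a free boundary. Genericity refers to the Taylor coefficients of
$u$, and thus also to those of $\psi=|u|$. Constant $\psi$ is treated separately,
for $m\ge2$ and shape regular meshes.

The cause of the barrier is the term $\langle J'(u),v-u\rangle$ in $\err^2(v)$. It
is familiar from the a priori estimate of Falk \cite{Falk}, where the standard
approximation bounds give the order $(p+1)/2$. Terms of this kind also occur in the
cost estimates for $L^2$ tracking \cite{Wolfmayr} and in the duality based error
identities \cite{ABKK,BK}, which are applied there to elements of lowest order. If
the multiplier vanishes, the term is absent and a best approximation property holds
\cite{KS}. The idea of giving up tangential accuracy for normal accuracy, just so
far that the equations stay linear, is due to Rababah \cite{Rababah}. His order
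$4p/3$ for parametric planar curves corresponds to $2\theta=4/3$ for $d=1$, $m=2$.
In several variables, the equations involve Pad\'e matrices, whose generic rank can
be less than maximal for $d\ge3$ \cite{CNOS}. Hence a count of parameters does not
prove that (\ref{eq:theta}) is attained.

In section \ref{se:mod}, the problem and the estimates of \cite{Mali} are recalled,
and both the error quantity and its upper bound are related to a local
approximation problem.

In section \ref{se:est}, the rank of the Pad\'e type matrices is estimated by a
greedy matching. This yields the lower bounds and the approximations that attain
them. For $m\ge2$, the same fraction $\theta$ is found for the generic $L^2$ error
of the discrete optimal control on quasi-uniform meshes.

Section \ref{se:ex} contains examples. One of them has an analytic optimal control
for which uniformly stretched meshes give a higher order than all shape regular
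meshes. The last one shows which changes to the method remove the barrier.

\section{Elliptic optimal control problem}\label{se:mod}

\subsection{Definitions}

Let $d,m,p\ge1$ be integers and let $\Omega\subset\R^d$ be a bounded Lipschitz
domain. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and
$\|\cdot\|$, and $c_\Omega$ is a constant with $\|q\|\le c_\Omega\|\nabla q\|$ on
$\mathsf V_0:=H^1_0(\Omega,\R^m)$. Positive constants independent of the mesh are
denoted by $c$ and $C$. They may depend on $p$ and on the problem.

A \emph{mesh} $\T$ is a cover of $\Omega$ by $N$ compact convex cells with
non-empty, disjoint interiors. For a fixed $0<\zeta\le1/(2\sqrt d)$, it is
\emph{shape regular} if each cell $T$ contains a ball of radius
$\zeta\,{\rm diam}\,T$. It is \emph{quasi-uniform} of size $h$ if each cell has
diameter at most $h$ and contains a ball of radius $\zeta h$.

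Let $P_{[i,j]}$ be the span of the monomials $\xi^\gamma$, $\xi\in\R^d$, with
$i\le|\gamma|\le j$, and $P_j:=P_{[0,j]}$. The space $P_p^m(\T)$ consists of the
fields that belong to $P_p^m$ on each cell; no continuity is required. The numbers
of monomials of degree less than $j$ and of degree $j$ are
\[
D_j:=\binom{j+d-1}{d},\qquad n_j:=D_{j+1}-D_j .
\]
The relation $a\equiv_jb$ means that the terms of degree less than $j$ coincide.

Fix $K:=3(p+d+2)^2$. A \emph{jet} is an element $a\in P_{K-1}^m$ with $a(0)\ne0$. It
is a \emph{unit jet} if $|a|^2\equiv_K1$. The jet $ju(x)$ of a smooth non-vanishing
field $u$ is the Taylor polynomial of $\xi\mapsto u(x+\xi)$. We use the facts that
closure preserves the dimension of a semialgebraic set, and that semialgebraic maps
do not increase it \cite[Sect.~2.8]{BCR}.

\subsection{Optimal control problem}

Let $f,u^d\in L^2(\Omega,\R^m)$, $y^d\in\mathsf V_0$, $\alpha>0$, and let
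$\psi\in C(\overline\Omega)$ be positive. The state $y(v)\in\mathsf V_0$ solves
$-\Delta y(v)=f+v$, and the optimal control $u$ minimizes
\[
J(v):=\|\nabla(y(v)-y^d)\|^2+\alpha\|v-u^d\|^2
\]
over $\Uad:=\{v\in L^2(\Omega,\R^m):|v|\le\psi\text{ a.e.}\}$. For $m=1$, this is the
distributed problem of \cite{Mali} with symmetric box constraints.

Put $e:=y(u)-y^d$. Pointwise, the optimality condition reads
\[
\tfrac12J'(u)=e+\alpha(u-u^d)=-\mu u,\qquad \mu\ge0,\qquad\mu(\psi-|u|)=0,
\]
with $\mu\in L^2(\Omega)$. Since $2u\cdot(u-v)=|v-u|^2+|u|^2-|v|^2$, the error
quantity of \cite[Th.~3.4]{Mali} is given for $v\in\Uad$ by
\begin{align}
\err^2(v)&=J(v)-J(u)\nonumber\\
&=\|\nabla(y(v)-y(u))\|^2+\alpha\|v-u\|^2+(J'(u),v-u),\label{eq:err}\\
(J'(u),v-u)&=\int_\Omega\mu\,\big(|v-u|^2+\psi^2-|v|^2\big)\,dx.\label{eq:weight}
\end{align}
For $\tau\in H({\rm div},\Omega)^m$ and $\beta>0$, the cost $J(v)$ is bounded from
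above by
\[
\Jup(v,\tau,\beta):=(1+\beta)\|\tau-\nabla y^d\|^2
+\tfrac{1+\beta}{\beta}c_\Omega^2\|\dvg\tau+f+v\|^2+\alpha\|v-u^d\|^2 .
\]
The upper bound for $\err^2(v)$ in \cite[Th.~3.5]{Mali} is $\Jup$ minus a lower
bound for $J(u)$, so it is at least $\Jup-J(u)$. This motivates the quantities
\begin{align*}
E(\T)&:=\min\{\err^2(v):v\in\Uad\cap P_p^m(\T)\},\\
\Eup(\T)&:=\inf\{\Jup(v,\tau,\beta)-J(u):v\in\Uad,\ \dvg\tau+f\in P_p^m(\T),\
\beta>0\}.
\end{align*}
The minimizer in $E(\T)$ is the \emph{discrete optimal control} $u_\T$. In
$\Eup(\T)$ the control is not discretized, and for $f\in P_p^m(\T)$ all
Raviart--Thomas fluxes with divergence of degree $p$ are allowed. The choice
$v=u_\T$, $\tau=\nabla y(v)$, $\beta\to0$ shows that $\Eup(\T)\le E(\T)$.

The lower bounds need the following local assumption.
\begin{itemize}
\item[(A)] There is a ball $\omega$ with center $x_0$ and
$\overline\omega\subset\Omega$, such that $u$ is $C^\infty$ near $\overline\omega$
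and $\mu\ge\mu_0>0$ a.e.\ in $\omega$.
\end{itemize}
Those for $\Eup$ also need $\kappa:=c_\Omega\|\nabla e\|-\|e\|>0$. This can fail only
if all components of $e$ are multiples of the first Dirichlet eigenfunction.

\begin{Remark}\label{re:all}
Every smooth field $u$ without zeros in $\overline\Omega$ is the optimal control of
a problem with $\psi=|u|$, $f=0$, $\mu=1$, and $\kappa>0$. Indeed, select $e$ with
$\kappa>0$ and put $y^d=y(u)-e$ and $u^d=u+(e+u)/\alpha$.
\end{Remark}

For $S\subset\omega$, define
\[
F_S(w):=\int_S\Big(|w-u|^2+\big||w|^2-|u|^2\big|\Big)dx .
\]

\begin{Proposition}\label{pr:red}
Assume (A) and let $v\in\Uad$. Then $\err^2(v)\ge\mu_0F_\omega(v)$. If $\kappa>0$,
then, with $c$ independent of $v$, $\tau$, and $\beta$,
\[
\Jup(v,\tau,\beta)-J(u)\ge c\min\{1,F_\omega(-\dvg\tau-f)\}.
\]
\end{Proposition}
\begin{proof}
The first claim follows from (\ref{eq:err}) and (\ref{eq:weight}). Let
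$r:=\dvg\tau+f+v$ and $X:=\|\tau-\nabla y^d\|$. Integration by parts and the state
equation give
\[
X\|\nabla e\|\ge(\tau-\nabla y^d,\nabla e)=\|\nabla e\|^2+(v-u,e)-(r,e).
\]
Hence the sum of the first two terms of $\Jup$ is at least
\begin{align*}
(X+c_\Omega\|r\|)^2&\ge2\|\nabla e\|(X+c_\Omega\|r\|)-\|\nabla e\|^2\\
&\ge\|\nabla e\|^2+2(v-u,e)+2\kappa\|r\|.
\end{align*}
Expanding the third term at $u$ yields
\[
\Jup-J(u)\ge(J'(u),v-u)+2\kappa\|r\|\ge\mu_0F_\omega(v)+2\kappa\|r\|.
\]
Finally, $-\dvg\tau-f=v-r$, and $|v|\le\psi$ implies
$F_\omega(v-r)\le2F_\omega(v)+C(\|r\|+\|r\|^2)$.
\end{proof}

\section{Estimates}\label{se:est}

\subsection{Estimates for the order of contact}

Let $p+1\le M\le2p+1$ and $k:=\lceil M/2\rceil$. The integrand of $F_S(w)$ vanishes to
order $M$ at a point where $u$ has the jet $a$, if $w\equiv_ka$ and
$|w|^2\equiv_M|a|^2$. Let $a'$ be the part of $a$ of degree less than $k$, and write
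$w=a'+z$ with $z\in P_{[k,p]}^m$. Since $|z|^2\equiv_M0$, the conditions reduce to the
linear system
\begin{equation}\label{eq:sys}
2L_M(a)z\equiv_M|a|^2-|a'|^2,
\end{equation}
where $L_M(a):P_{[k,p]}^m\to P_{[k,M-1]}$ is defined by $L_M(a)z\equiv_Ma\cdot z$.
Note that $L_M(a)=L_M(a')$. Three integers depending only on $d$, $m$, and $p$ are
introduced:
\begin{itemize}
\item $M^\circ$ is the largest $M$ such that the jets for which $L_M(a)$ is not onto
form a set that is empty or has codimension greater than $d$;
\item $M^*$ is the largest $M$ such that $L_M(a)$ is onto for some jet;
\item $M^\#$ is the largest $M$ such that
\begin{equation}\label{eq:count}
D_M+(m-1)D_{\lceil M/2\rceil}\le mD_{p+1}.
\end{equation}
\end{itemize}

\begin{Theorem}\label{th:rank}
The following statements hold.
\begin{itemize}
\item[(i)] $p+1\le M^\circ\le M^*\le M^\#\le\min\{2p,\,2\theta(p+d)\}$.
\item[(ii)] If $d\le2$ or $m=1$, then $M^*=M^\#$.
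\item[(iii)] For fixed $d$ and $m$, $M^\circ\ge2\theta p-O(p^{2/3}\log p)$ as
$p\to\infty$.
\end{itemize}
\end{Theorem}
\begin{proof}
Multiplication by a scalar series with a non-zero constant term, followed by
truncation, is an automorphism of $P_{[k,M-1]}$. Thus $L_{p+1}(a)$ is onto for every
jet. Inequality (\ref{eq:count}) says that the domain of $L_M(a)$ has at least the
dimension of the target. It fails for $M>2p$, and the bounds $D_j\ge j^d/d!$ and
$D_{p+1}\le(p+d)^d/d!$ show that it implies $M\le2\theta(p+d)$. This proves (i). If
$m=1$, then $\theta=1/2$ and all three integers equal $p+1$. From now on, $m\ge2$ and
$M\ge p+2$.

\emph{Step 1: the matrix.} By symmetry, it suffices to consider jets with
$a_1(0)\ne0$. Write $a\equiv_Ka_1(1,g_1,\dots,g_{m-1})$. The coefficients of $a_1$ and
the coefficients $g_{l,\gamma}$ of the $g_l$ are coordinates on this set. The factor
$a_1$ does not affect the rank, and after its removal the first component of $z$
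covers $P_{[k,p]}$. Hence $L_M(a)$ is onto if and only if the following matrix $G$
has full row rank. Its rows are the multi-indices $\rho$ with $p<|\rho|<M$. Its
columns are the pairs $(\sigma,l)$ with $k\le|\sigma|\le p$ and $1\le l<m$. The entry
is $g_{l,\rho-\sigma}$ if $\sigma\le\rho$ componentwise, and zero otherwise. We call
$|\rho|$, $|\sigma|$, and $|\gamma|$ the degrees of a row, a column, and a variable
$g_{l,\gamma}$. Each variable occurs at most once in any row or column.

\emph{Step 2: greedy matching.} A term of a minor that cannot cancel is constructed,
in the spirit of the acyclic matchings of \cite{AFKL}. Fix an order of the variables
and a set $\Gamma$ of forbidden variables. Initially all rows and columns are free.
For each variable in turn, consider all positions where it occurs with a free row
and a free column. If it is not forbidden, match the row and the column of each such
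position. If it is forbidden, discard these columns and leave the rows free. Matched
or discarded objects are no longer free.

Suppose that all rows get matched, and consider the minor on the matched columns.
Compare the greedy matching with any other matching that gives a non-zero term of
this minor. Let $g$ be the first variable whose positions in the two matchings
differ. Its positions in the other matching were free when $g$ was processed, and
their columns were not discarded. So they form a proper subset of its positions in
the greedy matching. Therefore the greedy term is the lexicographically leading term
of the minor. In particular, the minor is not identically zero, and its leading
monomial has no variable from $\Gamma$.

\emph{Step 3: proof of (ii).} Let $M=M^\#$ and $\Gamma=\emptyset$. By
(\ref{eq:count}), there are at least as many columns as rows. Group the rows by
decreasing degree $j$. Group the columns by the pairs $(i,l)$, listed by increasing
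degree $i$. At each step, take the first row group and the first column group that
are not exhausted, and process a variable $g_{l,\gamma}$ with $|\gamma|=j-i$. Free
rows have degree at most $j$ and free columns at least $i$, so only these two groups
are affected. It suffices to exhaust one of them at every step. For $d=1$ this is
trivial, since each group has one element.

For $d=2$, identify the groups with $\{0,\dots,j\}$ and $\{0,\dots,i\}$ by the first
exponent. The choice of $\gamma$ shifts the second set by any of $0,\dots,j-i$. The
following property is maintained: one of the two groups is entirely free, and the
free part of the other is an initial or terminal segment. If the column group is
entirely free and not longer than the free row segment, place it inside that segment
so that an initial or terminal segment remains. Otherwise, the partly used group has
the shorter free segment. Align it with the corresponding end of the other group by
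the shift $0$ or $j-i$. In both cases a group is exhausted and the property
persists.

\emph{Step 4: a recursion.} For (iii), let $p$ be large and
\[
M:=\lfloor2\theta p-(d+1)!\,p^{2/3}\log p\rfloor .
\]
Since $1/2<\theta<1$, we have $p+2\le M\le2p$. Fix an order of the variables with
non-increasing degrees, and let $\Gamma$ be any set of at most $d$ variables. The
outcome of Step 2 has two properties.
\begin{itemize}
\item[(a)] If $\sigma\le\rho$, then $\rho$ is matched to a column of degree at most
$|\sigma|$, or $(\sigma,l)$ is matched to a row of degree at least $|\rho|$, or
$(\sigma,l)$ is discarded.
\item[(b)] Among the columns $(\sigma,l)$ with $\sigma$ in a given chain for $\le$, at
most $d$ are discarded.
\end{itemize}
Property (a) holds as soon as $g_{l,\rho-\sigma}$ has been processed. For (b), suppose
that one forbidden variable $g_{l,\gamma}$ discards both $(\sigma,l)$ and
$(\sigma',l)$, where $\sigma\le\sigma'$ and $\sigma\ne\sigma'$. Then the row
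$\sigma'+\gamma$ and the column $(\sigma,l)$ were both free, although their entry has
higher degree and was processed earlier. This is impossible.

Put $b:=\lceil p^{1/3}\rceil>d$ and $\bar t:=\lfloor(p+1-k)/b\rfloor$. For
$1\le t\le\bar t$, let
\[
I_t:=\{i:k+(t-1)b\le i<k+tb\},\qquad W_t:=((m-1)b-d)\,n_{k+(t-1)b}.
\]
For $0\le t\le\bar t$, let $R(j,t)$ be the number of rows of degree at least $j$ that
are not matched to a column of degree less than $k+tb$.

Let $p<j<M$ and $t\ge1$. Select $\rho$ uniformly among the multi-indices of degree
$j$. Generate a descending chain by repeatedly lowering one coordinate by one, the
coordinate being chosen with probability proportional to its value. A multi-index
$\sigma$ of degree $j-1$ is reached with probability
$\sum_i(\sigma_i+1)/(jn_j)$, which does not depend on $\sigma$. By induction, the
element of each degree is uniformly distributed. (This is the normalized matching
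property of multisets, cf.\ \cite{Anderson}.)

With probability $(R(j,t)-R(j+1,t))/n_j$, the row $\rho$ is counted by $R(j,t)$. Then,
by (a) and (b), at least $(m-1)b-d$ columns on the chain have degree in $I_t$ and are
matched to rows of degree at least $j$. In the whole matrix there are
$R(j,t-1)-R(j,t)$ such columns, and each lies on the chain with probability at most
$1/n_{k+(t-1)b}$. Taking expectations gives
$W_t(R(j,t)-R(j+1,t))\le n_j(R(j,t-1)-R(j,t))$, i.e.,
\begin{equation}\label{eq:rec}
(n_j+W_t)R(j,t)\le n_jR(j,t-1)+W_tR(j+1,t).
\end{equation}

\emph{Step 5: all rows are matched.} Let $\lambda:=p^{1/3-d}$. Then
$\lambda n_j\le1/2$ for $j<M$ and large $p$. The function
\[
H(j,t):=\lambda^{-1}\prod_{i=j}^{M-1}(1-\lambda n_i)^{-1}
\prod_{i=1}^t(1+\lambda W_i)^{-1}
\]
satisfies (\ref{eq:rec}) with equality. Moreover, $R(M,t)=0$ and
$R(j,0)=\sum_{i=j}^{M-1}n_i\le H(j,0)$. Hence $R\le H$ by induction. With sums over
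$p<j<M$ and $1\le t\le\bar t$,
\[
\log H(p+1,\bar t)\le d\log p-\lambda\Big(\sum W_t-\sum n_j\Big)
+\lambda^2\Big(\sum W_t^2+\sum n_j^2\Big).
\]
The last term is $O(1)$, because $n_j=O(p^{d-1})$, $W_t=O(p^{d-2/3})$, and
$\bar t=O(p^{2/3})$. Since $n_i$ is non-decreasing,
\begin{align*}
\sum W_t-\sum n_j&\ge(m-1)(D_{p+1}-D_k)-(D_M-D_{p+1})-O(p^{d-1/3})\\
&=\frac m{d!}\Big(p^d-\Big(\frac M{2\theta}\Big)^d\Big)-O(p^{d-1/3})\\
&\ge(d+1)p^{d-1/3}\log p-O(p^{d-1/3}).
\end{align*}
Thus $R(p+1,\bar t)=O(1/p)$, uniformly in $\Gamma$. For large $p$ this integer is
zero, and all rows are matched.

\emph{Step 6: codimension.} Let $I$ be the homogeneous ideal generated by the minors
of $G$ that use all rows. By Steps 2 and 5, its lexicographic initial ideal is not
contained in any ideal generated by at most $d$ variables. Minimal primes of a
monomial ideal are generated by variables, so the initial ideal has codimension
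greater than $d$. A homogeneous ideal and its initial ideal have the same Hilbert
function \cite[Th.~15.26]{Eisenbud}. Hence the complex zero set of $I$, and therefore
the real one, has codimension greater than $d$. This proves $M^\circ\ge M$.
\end{proof}

Let $r_M$ be the largest rank of $L_M(a)$ over all jets. A jet is called
\emph{$M$-obstructed} if the augmented matrix of (\ref{eq:sys}) has rank $r_M+1$.
Equivalently, $L_M(a)$ has rank $r_M$ and (\ref{eq:sys}) has no solution.

\begin{Proposition}\label{pr:obs}
Let $M^*<M\le2p+1$. The $M$-obstructed jets are open and dense among all jets. If
$m\ge2$ and $M$ is odd, then the $M$-obstructed unit jets are open and dense among the
unit jets.
\end{Proposition}
\begin{proof}
Obstruction means that one of finitely many polynomials in $a$ is non-zero. This
gives openness, and for the first claim it suffices to find one obstructed jet. Fix
$a'$ for which the rank is $r_M$. The right-hand side of (\ref{eq:sys}) is the
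truncation of $2a'\cdot(a-a')$, which takes every value in $P_{[k,M-1]}$ as $a-a'$
varies. Since $L_M(a')$ is not onto, some value lies outside its range.

Let $m\ge2$ and $M=2k-1$. Unit jets form a manifold on which the coefficients of
$g_1,\dots,g_{m-1}$ are local coordinates where $a_1(0)\ne0$. The rank of $L_M(a)$ is
determined by $G$, so it equals $r_M$ on an open dense subset. If the claim fails,
there is thus a non-empty open set of unit jets with $a_1(0)\ne0$ on which the rank
is $r_M$ and (\ref{eq:sys}) is solvable. There, the solution $z(a)$ of least norm is
smooth in $a$, and $w=a'+z(a)$ satisfies $w\equiv_ka$ and $|w|^2\equiv_M1$.

Let $|\sigma|=k-1$ and differentiate in the tangent direction
$\dot a\equiv_K\xi^\sigma(-g_1,1,0,\dots,0)$. Then $\dot w\in P^m_{[k-1,p]}$,
$\dot w\equiv_k\dot a$, and $w\cdot\dot w\equiv_M0$. Since $M=2k-1$, also
$a\cdot\dot w\equiv_M0$. After division by $a_1$, the coefficients of degrees
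$p+1,\dots,M-1$ show that the vector $(g_{1,\rho-\sigma})_\rho$ lies in the range of
$G$. Here, entries with $\sigma\not\le\rho$ are zero.

Let $G_j$ consist of the rows of $G$ of degree at most $j$. It involves only
variables of degree at most $j-k$. A small change of one variable $g_{1,\gamma}$ with
$|\gamma|=j-k+1$ leaves $G_j$ fixed. Among these rows, it changes the above vector
only in the row $\sigma+\gamma$. Hence the range of $G_j$ contains the corresponding
unit vector, and every row of degree $j$ arises in this way. By induction on $j$, the
matrix $G$ has full row rank. This contradicts $M>M^*$.
\end{proof}

\subsection{Estimates for Taylor coefficients}

On a stretched cell, the relevant Taylor coefficients depend on its shape and
orientation. Let $\Lambda_1$ and $\Lambda_2$ be sets of multi-indices of degree less
than $K$. Their \emph{excess} is
\[
|\Lambda_2|+(m-1)|\Lambda_1|-mD_{p+1}.
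\]
For a jet with $a_1(0)\ne0$, let $\Phi(a)$ collect the numbers
$\partial^\gamma(a_l/a_1)(0)$ for $\gamma\in\Lambda_1$, $2\le l\le m$, and
$\partial^\gamma|a|^2(0)$ for $\gamma\in\Lambda_2$. Let $Y(\Lambda_1,\Lambda_2)$ be the
set of these jets for which $\Phi(a)$ lies in the closure of
$\{\Phi(w):w\in P_p^m,\ w_1(0)\ne0\}$. A jet with $a_1(0)\ne0$ is called
\emph{generic} if
\begin{itemize}
\item[(G1)] $a\notin Y(\Lambda_1,\Lambda_2)$ whenever the excess is positive, and
\item[(G2)] $a\circ O\notin Y(\Lambda_1,\Lambda_2)$ for every orthogonal $d\times d$
matrix $O$, whenever the excess is greater than $d(d-1)/2$.
\end{itemize}

\begin{Proposition}\label{pr:gen}
The jets that are not generic form a closed semialgebraic subset of positive
codimension in the set of jets.
\end{Proposition}
\begin{proof}
The Taylor coefficients of $(|a|^2,a_2/a_1,\dots,a_m/a_1)$ of degree less than $K$ are
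local coordinates, so $\Phi$ is a submersion. The closure of the image of $P_p^m$ has
dimension at most $mD_{p+1}$. Thus the codimension of $Y(\Lambda_1,\Lambda_2)$ is at
least the excess. It remains to note that the orthogonal group is compact and has
dimension $d(d-1)/2$, and that there are finitely many pairs
$(\Lambda_1,\Lambda_2)$.
\end{proof}

A \emph{box} is a set $B=\{x+O\xi:|\xi_i|\le h_i\}$ with $O$ orthogonal and
$0<h_i\le1$. Derivatives on a box are taken with respect to $\xi$ at $\xi=0$, and
$h^\gamma:=\prod h_i^{\gamma_i}$.

\begin{Proposition}\label{pr:box}
Assume (A). Let $B\subset\omega$ be a box and let $w\in P_p^m$ satisfy
\[
\frac1{|B|}\int_B|w-u|^2dx\le\varepsilon^2,\qquad
\frac1{|B|}\int_B\big||w|^2-|u|^2\big|dx\le\eta,
\]
where $\max_ih_i^K\le\min\{\varepsilon,\eta\}$. Then, for $|\gamma|<K$,
\[
h^\gamma|\partial^\gamma(w-u)|\le C\varepsilon,\qquad
h^\gamma\big|\partial^\gamma(|w|^2-|u|^2)\big|\le C\eta .
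\]
If $u_1$ has no zeros in $\overline\omega$ and $\varepsilon$ is small enough, then
$w_1(x)\ne0$ and $h^\gamma|\partial^\gamma(w_l/w_1-u_l/u_1)|\le C\varepsilon$. The
constants do not depend on $B$ or $w$.
\end{Proposition}
\begin{proof}
Map $B$ onto $[-1,1]^d$. Replacing $u$ and $|u|^2$ by their Taylor polynomials of
degree $K-1$ causes errors of at most $C\max_ih_i^K$. Since $K>2p$, the first two
bounds follow from the equivalence of norms on $P_{K-1}$. The scaled derivatives of
$u$ are bounded. The derivatives of a quotient are locally Lipschitz functions of the
derivatives of the numerator and the non-zero denominator, which gives the last
bound.
\end{proof}

\subsection{Estimates for the error quantity}

\begin{Theorem}\label{th:lower}
Assume (A).
\begin{itemize}
\item[(i)] If $ju(x_0)$ is generic, then every mesh with $N$ cells satisfies
\[
E(\T)\ge c\,N^{-2\theta(p+d+2)/d}.
\]
\item[(ii)] If $ju(x_0)$ is $M$-obstructed, then every shape regular mesh with $N$
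cells satisfies $E(\T)\ge c\,N^{-(M-1)/d}$.
\end{itemize}
If $\kappa>0$, then the same bounds hold for $\Eup(\T)$.
\end{Theorem}
\begin{proof}
Let $a:=ju(x_0)$. Put $s:=\theta(p+d+2)$ in case (i) and $s:=(M-1)/2$ in case (ii). We
claim that there is a ball $\omega'\subset\omega$ with center $x_0$ and radius at most
one, such that
\begin{equation}\label{eq:loc}
F_B(w)\ge c\,|B|^{1+2s/d},\qquad\forall w\in P_p^m,
\end{equation}
for all boxes $B\subset\omega'$ in case (i), and for all axis-parallel cubes
$B\subset\omega'$ in case (ii). Otherwise, there are sequences of such boxes shrinking
to $x_0$ and of polynomials with $F_B(w)/|B|=o(t^{2s})$, where
$t:=(h_1\cdots h_d)^{1/d}\to0$. The index of the sequence is suppressed, and $w$ is
written in the coordinates of the box under consideration. Put
\[
\varepsilon^2:=\eta:=\max\{F_B(w)/|B|,\,t^{2s+1}\}=o(t^{2s}).
\]

In case (ii), $h_i=t$ and $k-1\le s$. Proposition \ref{pr:box} shows that $w'\to a'$
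and that the coefficients of $|w|^2$ of degree less than $M$ tend to those of $|a|^2$.
So the augmented matrices of (\ref{eq:sys}) for the jets $w$ tend to that for $a$. The
system for $w$ has the solution $w-w'$, hence their ranks are at most $r_M$. The limit
cannot have rank $r_M+1$, which is a contradiction.

In case (i), shrink $\omega$ so that $u_1$ has no zeros in $\overline\omega$. Let
$\delta:=1/(p+d+1)$ and define $\lambda_i$ by $t^{\lambda_i}=\min\{h_i,t^\delta\}$.
The numbers $\log h_i/\log t$ are non-negative and have the sum $d$. Thus
$\lambda_i\ge\delta$ and $\sum\lambda_i\le d(1+\delta)$. Divide $B$ into congruent
boxes with half-sides between $t^{\lambda_i}/2$ and $t^{\lambda_i}$, and select one,
$B'$, with $F_{B'}(w)/|B'|\le\eta$. Since $\delta K\ge2s+1$, Proposition \ref{pr:box}
applies to $B'$. Define
\[
\Lambda_j:=\Big\{\gamma:\sum_i\gamma_i\lambda_i\le js\Big\},\qquad j=1,2.
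\]
These multi-indices have degree at most $2s/\delta<K$. Along a subsequence, the sets
$\Lambda_j$ are fixed and the orientations of the boxes tend to some $O$. The factor
$h^\gamma$ for $B'$ is at least $2^{-K}t^{js}$ if $\gamma\in\Lambda_j$. Hence
$\Phi(w)\to\Phi(a\circ O)$, and $a\circ O\in Y(\Lambda_1,\Lambda_2)$.

On the other hand, the cubes $\gamma+[0,1)^d$ with $\gamma\in\Lambda_j$ cover the
simplex $\{\xi\ge0:\sum\xi_i\lambda_i\le js\}$. By the inequality of arithmetic and
geometric means,
\[
|\Lambda_j|\ge\frac{(js)^d}{d!\,\lambda_1\cdots\lambda_d}
\ge\frac1{d!}\Big(\frac{js}{1+\delta}\Big)^d=\frac{(j\theta(p+d+1))^d}{d!}.
\]
Therefore $|\Lambda_2|+(m-1)|\Lambda_1|\ge m(p+d+1)^d/d!\ge mD_{p+2}$. The excess is at
least $n_{p+1}\ge n_2=d(d+1)/2$, contrary to (G2). This proves (\ref{eq:loc}).

Let $\omega''$ be the ball concentric with $\omega'$ whose radius $r$ is half as
large. Every cell $T$ with $|T\cap\omega''|>0$ contains a box $B_T\subset\omega'$ of
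the required kind with $|B_T|\ge c|T\cap\omega''|$. In case (i), take a box inscribed
in the John ellipsoid of the convex set $T\cap\omega''$. In case (ii), contract $T$
towards a point of $T\cap\omega''$ to the diameter $\min\{{\rm diam}\,T,r\}$ and use
shape regularity. By (\ref{eq:loc}) and Jensen's inequality, every $w\in P_p^m(\T)$
satisfies
\[
F_\omega(w)\ge c\sum_T|B_T|^{1+2s/d}\ge c\,N^{-2s/d}\Big(\sum_T|B_T|\Big)^{1+2s/d}
\ge c\,N^{-2s/d}.
\]
Proposition \ref{pr:red} completes the proof.
\end{proof}

Let $\mathsf X$ be the set of restrictions to $\overline\Omega$ of $C^\infty$ fields
$\R^d\to\R^m$ without zeros in $\overline\Omega$, equipped with the $C^K$ topology. Let
$\mathsf X_1:=\{u\in\mathsf X:|u|=1\}$.

\begin{Theorem}\label{th:upper}
Assume that $u\in\mathsf X$, $\psi=|u|$, and
\begin{equation}\label{eq:onto}
L_M(ju(x))\text{ is onto for every }x\in\overline\Omega .
\end{equation}
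Then $E(\T)\le Ch^M$ for every mesh whose cells have diameter at most $h$. In both
$\mathsf X$ and $\mathsf X_1$, condition (\ref{eq:onto}) holds on an open dense set if
$M=M^\circ$, and on a non-empty open set if $M=M^*$.
\end{Theorem}
\begin{proof}
Since $0\in\Uad$, only small $h$ needs to be considered. In each cell $T$ that meets
$\Omega$, select a point $x\in T\cap\Omega$ and let $z$ be the solution of least norm
of (\ref{eq:sys}) for $a=ju(x)$. By compactness, $z$ is bounded uniformly in $x$. The
polynomial $w=(a'+z)(\cdot-x)$ thus satisfies
\begin{equation}\label{eq:two}
|w-u|^2\le Ch^M,\qquad\big||w|^2-\psi^2\big|\le Ch^M\qquad\text{in }T\cap\Omega .
\end{equation}
For a suitable constant $C'$, the field $v=(1-C'h^M)w$ is admissible and also satisfies
(\ref{eq:two}). Now (\ref{eq:err}), (\ref{eq:weight}), and
$\|\nabla(y(v)-y(u))\|\le c_\Omega\|v-u\|$ give $\err^2(v)\le Ch^M$.

Condition (\ref{eq:onto}) is open and is preserved by $u\mapsto u/|u|$, so it suffices
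to consider $\mathsf X$. Let $M=M^\circ$ and let $Z$ be the set of jets for which $L_M$
is not onto. The polynomials $\pi\in P_{K-1}^m$ with $j(u+\pi)(x)\in Z$ for some
$x\in\overline\Omega$ form the image of $\overline\Omega\times Z$ under the smooth map
$(x,a)\mapsto(a-ju(x))(\cdot-x)$. This is a null set, because $Z$ is a finite union of
manifolds of codimension greater than $d$. Density follows. For $M=M^*$, take a jet $a$
for which $L_M(a)$ is onto. This property is open and invariant under dilations of
$\xi$. Hence $u(x)=a(\epsilon x)$ satisfies (\ref{eq:onto}) for small $\epsilon>0$.
\end{proof}

Denote by $E_N$ the infimum of $E(\T)$ over all meshes with at most $N$ cells, and by
$E_N^{\rm reg}$ the infimum over the shape regular ones. By Remark \ref{re:all}, every
$u\in\mathsf X$ occurs in the following theorem.

\begin{Theorem}\label{th:main}
Consider the problems with $u\in\mathsf X$ and $\mu\ge\mu_0>0$ a.e.\ in $\Omega$.
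\begin{itemize}
\item[(i)] For $u$ in an open dense subset of $\mathsf X$,
\[
c\,N^{-2\theta(p+d+2)/d}\le E_N\le E_N^{\rm reg}\le C\,N^{-M^\circ/d},
\]
where $M^\circ=2\theta p+O(p^{2/3}\log p)$.
\item[(ii)] For $u$ in an open dense subset of $\mathsf X$,
$E_N^{\rm reg}\ge c\,N^{-M^*/d}$. On a non-empty open part of this subset, also
$E_N^{\rm reg}\le C\,N^{-M^*/d}$.
\item[(iii)] If $m\ge2$, then for $u$ in an open dense subset of $\mathsf X_1$,
\[
c\,N^{-2\lceil M^*/2\rceil/d}\le E_N^{\rm reg}\le C\,N^{-M^\circ/d}.
\]
\end{itemize}
The subsets depend on $p$. If $\kappa>0$, then $E$ can be replaced by $\Eup$.
\end{Theorem}
\begin{proof}
Fix $x_0\in\Omega$. Any small change of $ju(x_0)$ is produced by adding a small
polynomial to $u$. For unit jets, the sum is normalized afterwards. Hence an open
dense condition on $ju(x_0)$ is an open dense condition on $u$. The lower bounds follow
from Theorem \ref{th:lower} and Propositions \ref{pr:obs} and \ref{pr:gen}, with
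$M=M^*+1$ in (ii) and $M=2\lceil M^*/2\rceil+1$ in (iii). The upper bounds follow from
Theorem \ref{th:upper} for uniform meshes of cubes, and the asymptotics of $M^\circ$
from Theorem \ref{th:rank}.
\end{proof}

\subsection{Estimates for the discrete optimal control}

For $m\ge2$, the loss of order remains if the term (\ref{eq:weight}) is dropped from
the error measure. The discrete optimal control gives up accuracy in $L^2$ in order to
reduce this term.

\begin{Theorem}\label{th:L2}
Let $m\ge2$. Assume (A) with a generic jet $ju(x_0)$, and the hypotheses of Theorem
\ref{th:upper}. Let $\ell$ be the largest integer with $D_M+(m-1)D_\ell\le mD_{p+1}$.
Then quasi-uniform meshes of small size $h$ satisfy
\[
c\,h^\ell\le\|u_\T-u\|\le C\,h^{M/2}.
\]
For $M=M^\circ$, both exponents are $\theta p+O(p^{2/3}\log p)$.
\end{Theorem}
\begin{proof}
Theorem \ref{th:upper} gives the upper bound and $F_\omega(u_\T)\le Ch^M$. If the lower
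bound fails, then along a sequence of meshes with $h\to0$,
\[
\int_\omega\Big(h^{-2\ell}|u_\T-u|^2+h^{1-M}\big||u_\T|^2-|u|^2\big|\Big)dx\to0 .
\]
For small $h$, the cells inside any fixed ball around $x_0$ contain axis-parallel cubes
of side $ch$ that fill a fixed fraction of the ball. A diagonal selection yields such
cubes tending to $x_0$ on which the mean of the integrand tends to zero. Since
$\ell\le p+1$, Proposition \ref{pr:box} applies near $x_0$ with $\varepsilon=o(h^\ell)$
and $\eta=o(h^{M-1})$. It shows that $ju(x_0)\in Y(\Lambda_1,\Lambda_2)$ for
$\Lambda_1=\{|\gamma|\le\ell\}$ and $\Lambda_2=\{|\gamma|<M\}$. The excess is positive
by the choice of $\ell$, contrary to (G1). The last claim follows from Theorem
\ref{th:rank} and the identity $m-(2\theta)^d=(m-1)\theta^d$.
\end{proof}

\section{Examples}\label{se:ex}

\begin{Example}
For $d\le2$ or $m=1$, the sharp order $M^*/2$ of Theorem \ref{th:main} (ii) is computed
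from (\ref{eq:count}):
\[
\begin{array}{l|cccccc}
p&1&2&3&4&5&6\\\hline
m=1&1&3/2&2&5/2&3&7/2\\
d=1,\ m=2&1&2&5/2&3&4&9/2\\
d=2,\ m=2&1&3/2&2&3&7/2&4
\end{array}
\]
For $d=m=2$ and $p=4$, Theorem \ref{th:L2} applies with $M=6$ and $\ell=3$ on a
non-empty open set of optimal controls. There, the $L^2$ error of $u_\T$ has exactly the
order three, although admissible approximations of order five exist.
\end{Example}

\begin{Example}
Shape regularity cannot be omitted from Theorem \ref{th:lower} (ii). Let
$\Omega=(0,1)^2$ and $m=p=2$, and select the data by Remark \ref{re:all} for
\[
u(x)=\exp(x_2)(\cos x_1,\sin x_1),\qquad\psi(x)=\exp(x_2).
\]
Put $u^\perp:=\partial_1u$. At any point $x$, $a'=(1+\xi_2)u(x)+\xi_1u^\perp(x)$. For
$M=4$ and $z=z_1u(x)+z_2u^\perp(x)$ with quadratic forms $z_1$ and $z_2$, system
(\ref{eq:sys}) is
\[
2(1+\xi_2)z_1+2\xi_1z_2=\xi_2^2-\xi_1^2+\tfrac43\xi_2^3 .
\]
Its operator is injective, and setting $\xi_1=0$ shows that there is no solution. The
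jet is $4$-obstructed, so $E_N^{\rm reg}\ge cN^{-3/2}$.

However, the choice $2z_1=\xi_2^2-\xi_1^2$, $2z_2=\xi_1\xi_2$ leaves only the residual
$\xi_2^3/3$. On a uniform mesh of rectangles of size $h\times h^{4/3}$, it gives
(\ref{eq:two}) with $M=4$. There are $O(h^{-7/3})$ rectangles, and thus
\[
E_N\le C\,N^{-12/7}=o(E_N^{\rm reg}).
\]
\end{Example}

\begin{Example}
The rounding in Theorem \ref{th:main} (iii) is necessary. Let $d=m=p=2$, so that
$M^*=3$, and let $u\in\mathsf X_1$. If $a^{(0)}$ and $a^{(1)}$ are the constant and
linear parts of $ju(x)$, then $w=a^{(0)}+a^{(1)}-\frac12|a^{(1)}|^2a^{(0)}$ satisfies
$|w|^2=1+\frac14|a^{(1)}|^4$. Hence (\ref{eq:two}) holds with $M=4$, and the lower
bound in (iii) is attained.
\end{Example}

\begin{Example}
The barrier disappears if both the control and the upper bound are changed. For
$q\in\mathsf V_0$, let $\hat v$ be the projection of $u^d+(y^d-q)/\alpha$ onto $\Uad$,
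as in the variational discretization \cite{Hinze}. By \cite[Th.~3.1, Pr.~3.1]{Mali},
the lower cost bound $\Jlow$ defined there satisfies $\Jlow(\hat v,q)\le J(u)$ and
$J(\hat v)-\Jlow(\hat v,q)=\|\nabla(y(\hat v)-q)\|^2$. Applying the majorant of
\cite{Repin} to $q$ instead of $y^d$ gives
\[
\err(\hat v)\le\|\tau-\nabla q\|+c_\Omega\|\dvg\tau+f+\hat v\| .
\]
Since $\|\hat v-u\|\le\|q-y(u)\|/\alpha$, the right-hand side is at most
\[
C\big(\|\nabla(q-y(u))\|+\|\tau-\nabla y(u)\|_{H({\rm div})}\big).
\]
It has the order $p+1$ whenever the state and the flux are approximated with this
order. Under the assumptions of Theorem \ref{th:lower}, neither change suffices alone:
the barrier for $E$ applies to every guaranteed upper bound of $\err$, and the barrier
for $\Eup$ applies to every admissible control.
\end{Example}

For $m\ge2$, a formula for $M^*$ in dimensions $d\ge3$ and the exact best order on
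stretched meshes for a fixed $p$ are not obtained here. The upper bounds use
discontinuous controls and an everywhere active constraint. The lower bounds of Theorem
\ref{th:lower} need neither.

\end{document}
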